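\documentclass{amsart}
\usepackage{a4wide,amsfonts,amssymb,amsmath}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ZZ}{\mathbb Z}
\newcommand{\LL}{\mathcal L}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\Tt}{(T(t))_{t\ge0}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Which resolvent estimates imply admissibility?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask for which functions $\phi$ on the right half-plane the estimate $\|C(sI-A)^{-1}\|\le\phi(s)$ implies admissibility, or zero-class admissibility, of an observation operator $C$ with values in an arbitrary Hilbert space. For contraction semigroups on Hilbert spaces the question is answered for every $\phi$, by a Carleson measure condition. For bounded semigroups on Hilbert spaces it is answered, by a condition of $r$-variation type, for regular $\phi$ that depend only on the orders of magnitude of $\re s$ and $|s|$. For bounds $m(\re s)/\sqrt{\re s}$, with $m$ bounded, non-increasing and $m(\sigma)=O(m(\sigma^2))$, Zwart's sufficient condition is shown to be necessary even for scalar outputs, and the strictly weaker condition that governs analytic semigroups is found. In particular, the borderline logarithmic Weiss condition left undecided by Jacob, Partington and Pott is sufficient for bounded analytic semigroups, but not in general.
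\end{abstract}

\maketitle

\section{Introduction}

We study the observed system
\[
\dot x(t)=Ax(t),\qquad y(t)=Cx(t),\qquad t\ge0 .
\]
Throughout, $A$ generates a bounded $C_0$-semigroup $\Tt$ on a Hilbert space $H$, the output space $Y$ is a Hilbert space, and $C\in\LL(D(A),Y)$. We write $R(s)=(sI-A)^{-1}$ for $s=\sigma+i\tau$ in the right half-plane $\CC_+$.

\begin{definition}
For $0<\eta\le\infty$ let $K_\eta\in[0,\infty]$ be the least constant with
\[
\int_0^\eta\|CT(t)x\|^2\,dt\le K_\eta^2\|x\|^2,\qquad x\in D(A).
\]
Then $C$ is \emph{infinite-time admissible} if $K_\infty<\infty$, \emph{finite-time admissible} if $K_1<\infty$, and \emph{zero-class admissible} if $K_\eta\to0$ as $\eta\to0$.
\end{definition}

The zero class was introduced by Xu, Liu and Yung \cite{XLY}. Since the resolvent is usually more accessible than the semigroup, one would like to deduce these properties from a bound on $CR(s)$.

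\begin{definition}
A function $\phi:\CC_+\to[0,\infty]$, not identically infinite, is a \emph{majorant} of $(A,C)$ if $\|CR(s)\|\le\phi(s)$ for all $s\in\CC_+$. It \emph{forces} a property in a class of systems if every system of the class with majorant $\phi$ has that property.
\end{definition}

Weiss \cite{We} conjectured that $\sigma^{-1/2}$ forces infinite-time admissibility. This is true for contraction semigroups with finite-dimensional $Y$ \cite{JP} and for bounded analytic semigroups with a square function estimate \cite{LM}. It is false for the right shift with infinite-dimensional $Y$ \cite{JPP02}, and for general analytic semigroups with $Y=\CC$ \cite{JZ}. Its relation to the decay of semigroups is studied in \cite{Wa}.

Jacob, Partington and Pott \cite{JPP} considered the modified Weiss condition
\begin{equation}\label{eq:B1}
\|CR(s)\|\le \frac{m(\sigma)}{\sqrt\sigma},\qquad s\in\CC_+,
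\end{equation}
with $m$ decreasing to zero. They proved that it characterizes infinite-time zero-class admissibility in three classes where the Weiss conjecture holds. They also observed that an argument of Zwart \cite{Zw} gives zero-class admissibility for every bounded semigroup when
\begin{equation}\label{eq:Z}
\int_1^\infty m(\sigma)^2\,\frac{d\sigma}{\sigma}<\infty .
\end{equation}
For $m(\sigma)=(\log(2+\sigma))^{-\gamma}$ this covers $\gamma>1/2$. They gave analytic counterexamples for $\gamma<1/2$, leaving $\gamma=1/2$ undecided.

Behind these results lies the problem of describing all majorants that force admissibility. Those above ignore $\tau$, whereas resolvent estimates for partial differential equations usually depend on it. We prove three characterizations.

\begin{enumerate}
\item \emph{Contraction semigroups, arbitrary $Y$, arbitrary $\phi$.} After an explicit regularization, $\phi$ forces infinite-time admissibility if and only if $\phi^2\,d\sigma\,d\tau$ is a Carleson measure. We find the worst possible $K_\eta$ for every $\eta$, up to absolute constants, and this settles the zero class too (Theorem \ref{thm:A}).
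\item \emph{Bounded semigroups, arbitrary $Y$.} For regular $\phi$ depending only on the orders of magnitude of $\sigma$ and $|s|$, the necessary and sufficient condition is that a certain $r$-variation of $\phi$ be finite for every $r>2$. If such a majorant forces finite-time admissibility, then it forces zero-class admissibility (Theorem \ref{thm:B}).
\item \emph{Condition \eqref{eq:B1}, with $m$ bounded, non-increasing and $m(\sigma)=O(m(\sigma^2))$.} Here \eqref{eq:Z} is necessary even if $Y=\CC$. For bounded analytic semigroups the exact condition is instead that $m(\sigma)=O((\log\sigma)^{-\gamma})$ for every $\gamma<1/2$ (Theorem \ref{thm:C}).
\end{enumerate}

Thus the answer at $\gamma=1/2$ is positive for analytic semigroups and negative in general. We do not obtain a characterization for arbitrary $\phi$ in the class of all bounded semigroups.

Section \ref{sec:2} introduces the quantities attached to a majorant and proves two lemmas. Section \ref{sec:3} contains the theorems, the proofs of sufficiency and an example. The systems that prove necessity are constructed in Section \ref{sec:4}.

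\section{Majorants, Abel means and conditional bases}\label{sec:2}

We write $M$ for a bound of the semigroup. The constants in $\lesssim$ and $\asymp$ may depend on the same data as the constants in the statement being proved.

Put $d(s,z)=1+|s-z|/\re s$. The resolvent identity gives $\|CR(s)\|\le M\,d(s,z)\|CR(z)\|$. So if $\phi$ is a majorant, then so is $M\phi^\flat$, where
\[
\phi^\flat(s)=\inf_{z\in\CC_+}d(s,z)\phi(z)\le\phi(s).
\]
Hence $\phi$ and $\phi^\flat$ force the same kinds of admissibility. Since $d(s,w)\ge\re w/\re s$, we have $d(s,z)\le d(s,w)d(w,z)$. Therefore $\phi^\flat$ is regular in the following sense, and it is enough to study regular majorants.

\begin{definition}
A function $\phi:\CC_+\to[0,\infty)$ is \emph{regular} if $\phi(s)\le d(s,z)\phi(z)$ for all $s,z$. It is \emph{annular}, with constant $\kappa$, if $\phi(s)\le\kappa\phi(z)$ whenever $\re s=\re z$ and $1/2\le|s|/|z|\le2$.
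\end{definition}

A regular $\phi$ is continuous, and for $\lambda\ge0$ the function $\phi(\cdot+\lambda)$ is regular and at most $2\phi$. If the regularity inequality holds only up to a constant, then $\phi\asymp\phi^\flat$. For a contraction semigroup, $\|CR(\cdot)\|$ is itself regular.

For $\lambda\ge0$ define the Carleson constant
\[
N_\lambda(\phi)^2=\sup_I\frac1{|I|}\int_I\int_\lambda^{\lambda+|I|}\phi(\sigma+i\tau)^2\,d\sigma\,d\tau ,
\]
where $I$ runs over the bounded intervals of $\RR$. For integers $l\le k$ and for $r>2$ put
\[
\nu(l,k)=\sum_{j=l}^k2^j\phi(2^j+i2^k)^2,\qquad
V_{r,\lambda}(\phi)=\sup\Big(\sum_{p=1}^n\nu(l_p,k_p)^{r/2}\Big)^{1/r}.
\]
The supremum is over all finite families $l_1\le k_1<l_2\le k_2<\dots<l_n\le k_n$ with $2^{l_1}\ge\lambda$. For regular $\phi$, the number $\nu(l,k)$ is comparable to the integral of $\phi^2$ over the segment $2^l\le\sigma\le2^{k+1}$, $\tau=2^k$.

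Let $J_\rho=\rho R(\rho)$ for $\rho>0$. To an interval of integers $L=[l_1,l_2]$ we attach
\begin{equation}\label{eq:ZL}
u=2^{l_1},\qquad v=2^{l_2+1},\qquad Z_L=J_v(I-J_u)=-vAR(u)R(v).
\end{equation}
The next lemma is a version for Abel means of the theorem of Gurarii--Gurarii and James on bases in uniformly convex spaces \cite{GG,Ja}. Its proof uses the same self-improvement principle.

\begin{lemma}\label{lem:james}
There are $q\in(2,\infty)$ and $c$, depending only on $M$, such that $\sum_p\|Z_{L_p}x\|^q\le c\|x\|^q$ for all $x\in H$ and all disjoint intervals $L_p$.
\end{lemma}

\begin{proof}
Let $\beta(n)$ be the supremum of $\sum_p\|Z_{L_p}x\|$ over all semigroups with bound $M$, all unit vectors $x$, and all families of at most $n$ disjoint intervals. We first show that $\beta(n)=o(n)$. The identity $(I-J_u)J_t=(t/u)J_u(I-J_t)$ gives
\[
\|Z_LJ_t\|\lesssim t/u,\qquad \|Z_L(I-J_t)\|\lesssim v/t .
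\]
Fix $k$. From sufficiently many disjoint intervals, the number depending only on $k$, we can select $L_1,\dots,L_{2^k-1}$ and numbers $t_1<\dots<t_{2^k}$ with $kt_p\le u_p$ and $kv_p\le t_{p+1}$. The function $p\mapsto J_{t_p}x$ on $2^k$ points is bounded by $M$, and its $k$ dyadic martingale differences are orthogonal. So its averages $y,y'$ over some two adjacent dyadic blocks satisfy $\|y-y'\|\le2M/\sqrt k$. Let $p$ be the last index of the first block. Writing $x=y+(x-y')+(y'-y)$, we obtain $\|Z_{L_p}x\|\lesssim k^{-1/2}$. Thus the number of disjoint intervals with $\|Z_Lx\|>\eps$ is bounded in terms of $\eps$ and $M$, and $\beta(n)=o(n)$.

If $U\le u<v\le V$, then
\[
J_v=\Big(\frac vV I+\Big(1-\frac vV\Big)J_v\Big)J_V,\qquad
I-J_u=\Big(\frac Uu I+\Big(1-\frac Uu\Big)(I-J_u)\Big)(I-J_U).
\]
So if $L_p\subset L$, and $U,V$ are the numbers attached to $L$, we have
\[
\|Z_{L_p}x\|\le\|Z_{L_p}Z_Lx\|+c_1(v_p/V+U/u_p)\|Z_Lx\|.
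\]
For disjoint $L_p$ the numbers $v_p/V+U/u_p$ have sum at most $4$. Dividing $nn'$ intervals into $n$ consecutive groups, we get $\beta(nn')\le\beta(n)(\beta(n')+4c_1)$. Choose $n'\ge2$ with $\beta(n')+4c_1\le n'/2$. Iteration gives $\beta(n)\lesssim n^{1-\delta}$ for some $\delta>0$. The $n$th largest of the numbers $\|Z_{L_p}x\|$ is therefore $\lesssim n^{-\delta}$, and any $q>\max(2,1/\delta)$ will do.
\end{proof}

In the opposite direction we use a variant of Babenko's conditional bases \cite{Ba}.

\begin{lemma}\label{lem:basis}
Let $2<q<\infty$ and $a_1,\dots,a_n>0$. There is a basis $b_1,\dots,b_n$ of unit vectors in an $n$-dimensional Hilbert space, whose partial sum projections are bounded in terms of $q$ alone, such that
\[
\Big\|\sum_{j=k}^na_jb_j\Big\|=\Big(\sum_{j=k}^na_j^q\Big)^{1/q},\qquad1\le k\le n .
\]
\end{lemma}

\begin{proof}
Give step functions on $\RR$ the norm $\|f\|^2=c\int|\hat f(\xi)|^2|\xi|^{1-2/q}d\xi$, where $\hat f$ is the Fourier transform. By scaling, $c$ can be chosen so that $\|1_I\|=|I|^{1/q}$ for all intervals $I$. The Hilbert transform is bounded on $L^2(|\xi|^{1-2/q}d\xi)$, see \cite[Chapter VI]{Ga}. Hence multiplication by the indicator of a half-line is uniformly bounded in this norm. Take consecutive intervals $I_j$ of lengths $a_j^q$, and $b_j=1_{I_j}/a_j$.
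\end{proof}

\section{Equivalent conditions on the majorant}\label{sec:3}

We begin with contraction semigroups, and use the convention $1/\infty=0$.

\begin{theorem}\label{thm:A}
There is an absolute constant $c$ such that the following hold for every regular $\phi$.
\begin{enumerate}
\item[(a)] If $\Tt$ is a contraction semigroup and $(A,C)$ has majorant $\phi$, then $K_\eta\le cN_{1/\eta}(\phi)$ for $0<\eta\le\infty$.
\item[(b)] The right shift on $L^2(0,\infty)$ has an observation operator, with $Y=\ell^2$ and majorant $\phi$, such that $K_\eta\ge c^{-1}N_{1/\eta}(\phi)$ for $0<\eta\le\infty$.
\end{enumerate}
Consequently, for contraction semigroups with arbitrary output spaces, an arbitrary majorant $\phi$ forces infinite-time, finite-time or zero-class admissibility if and only if, respectively,
\[
N_0(\phi^\flat)<\infty,\qquad N_1(\phi^\flat)<\infty,\qquad \lim_{\lambda\to\infty}N_\lambda(\phi^\flat)=0 .
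\]
\end{theorem}

\begin{proof}
Part (b) is proved in Section \ref{sec:4}. For (a) we pass to a Hankel form, in the spirit of \cite{JP}, and estimate it as in the classical proof of $H^1$--BMO duality \cite[Chapter VI]{Ga}.

It suffices to treat $\eta=\infty$, since that case applied to $A-I/\eta$ gives the others. Replacing $A$ by $A-\eps I$ at most doubles the majorant, and replacing $C$ by $CJ_\rho^2$ preserves it. By Fatou's lemma we may thus assume that the semigroup is exponentially stable, that $C$ is bounded, and that $C^*\in\LL(Y,D(A^*))$.

There are a Hilbert space $U$ and $Q\in\LL(D(A^*),U)$ with $\|Qz\|^2=-2\re\langle A^*z,z\rangle$. The map $z\mapsto QT(\cdot)^*z$ extends to an isometry of $H$ into $L^2(0,\infty;U)$. In particular $\|QR(s)^*\|\le(2\sigma)^{-1/2}$. The kernel $k(t)=QT(t)^*C^*$ decays exponentially, and its Laplace transform satisfies
\begin{equation}\label{eq:symbol}
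\|\hat k'(\bar s)\|=\|QR(s)^*(CR(s))^*\|\le\phi(s)/\sqrt{2\sigma}.
\end{equation}

Let $x\in D(A^*)$ and $f=QT(\cdot)^*x$, and let $g\in L^2(0,\infty;Y)$ have compact support. By the isometry,
\begin{align*}
\int_0^\infty\langle CT(t)x,g(t)\rangle\,dt
&=\int_0^\infty\!\!\int_0^\infty\langle f(t'),k(t+t')g(t)\rangle\,dt'\,dt\\
&=\frac2\pi\iint_{\CC_+}\Big(\langle\hat f'(\bar s),\hat k'(\bar s)\hat g(s)\rangle+\langle\hat f(\bar s),\hat k'(\bar s)\hat g'(s)\rangle\Big)\sigma\,d\sigma\,d\tau .
\end{align*}
The second equality follows from Plancherel's theorem in $\tau$ and from $\int_0^\infty4\sigma r^2e^{-2\sigma r}d\sigma=1$, with $r=t+t'$. Plancherel's theorem and the Carleson embedding theorem \cite[Chapter II]{Ga}, applied to each coordinate, give
\[
\iint\|\hat g'\|^2\sigma\,d\sigma\,d\tau\lesssim\|g\|^2,\qquad
\iint\|\hat g\|^2\phi^2\,d\sigma\,d\tau\lesssim N_0(\phi)^2\|g\|^2 .
\]
The same bounds hold for $\hat f'(\bar s)$ and $\hat f(\bar s)$. By \eqref{eq:symbol} and the Cauchy--Schwarz inequality the form is $\lesssim N_0(\phi)\|x\|\|g\|$. Density completes the proof.
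\end{proof}

Even exact knowledge of the norms $\|CR(s)\|$ yields nothing more.

\begin{corollary}
Let $\Tt$ be a contraction semigroup and $\phi(s)=\|CR(s)\|$. If $N_0(\phi)=\infty$, there is a system $(A',C')$ with a contraction semigroup such that $\|C'(sI-A')^{-1}\|=\phi(s)$ for all $s\in\CC_+$ and $C'$ is not infinite-time admissible. The same holds for zero-class admissibility if $N_\lambda(\phi)\not\to0$ as $\lambda\to\infty$.
\end{corollary}

\begin{proof}
Take the orthogonal sum of $(A,C)$ and the system in Theorem \ref{thm:A}(b).
\end{proof}

The theorem also gives a test that uses the imaginary axis alone.

\begin{corollary}
Let $\Tt$ be an exponentially stable contraction semigroup and $w(\tau)=\|CR(i\tau)\|$. Suppose that, for some $0<p\le2$, we have $\int_Iw^p\lesssim|I|^{1-p/2}$ for all intervals $I$. Then $C$ is infinite-time admissible. This applies in particular if $w$ belongs to weak $L^2$.
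\end{corollary}

\begin{proof}
Let $\phi=\|CR(\cdot)\|$ and let $P_\sigma$ be the Poisson kernel. As $CR(s)/(1+s)$ is bounded and $1/(1+s)$ is outer, $\log\phi\le P_\sigma*\log w$. Jensen's inequality gives $\phi^p\le P_\sigma*w^p\lesssim\sigma^{-p/2}$. Hence
\[
\int_I\phi^2\,d\tau\lesssim\sigma^{p/2-1}\int_IP_\sigma*w^p\,d\tau\lesssim\sigma^{p/2-1}|I|^{1-p/2}.
\]
Integration over $0<\sigma<|I|$ shows that $N_0(\phi)<\infty$.
\end{proof}

We now drop contractivity.

\begin{theorem}\label{thm:B}
Let $\phi$ be regular, and annular with constant $\kappa$.
\begin{enumerate}
\item[(a)] For each $M$ there are $r=r(M)>2$ and $c=c(M,\kappa)$ such that every system with semigroup bound $M$ and majorant $\phi$ satisfies $K_\eta\le cV_{r,1/\eta}(\phi)$ for $0<\eta\le\infty$.
\item[(b)] For each $r>2$ there is a system with semigroup bound $M(r)$, with $Y=\ell^2$ and with majorant $\phi$, such that $K_\eta\ge c^{-1}V_{r,1/\eta}(\phi)$ for $0<\eta\le\infty$, where $c=c(r,\kappa)$.
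\end{enumerate}
Consequently, for bounded semigroups with arbitrary output spaces, $\phi$ forces infinite-time admissibility if and only if $V_{r,0}(\phi)<\infty$ for all $r>2$. Moreover, the following are equivalent in this class: $\phi$ forces finite-time admissibility; $\phi$ forces zero-class admissibility; $V_{r,1}(\phi)<\infty$ for all $r>2$.
\end{theorem}

\begin{proof}
Part (b) is proved in Section \ref{sec:4}. If $V_{r,\lambda}(\phi)$ does not tend to zero as $\lambda\to\infty$, then concatenating families of intervals gives $V_{r,1}(\phi)=\infty$. So the consequences follow from (a) and (b), and we turn to (a).

\emph{Reductions.} Write $\phi_{jk}=\phi(2^j+i2^k)$ for $j\le k$. Let $\lambda>0$, and let $j_0$ be the least integer with $2^{j_0}\ge\lambda$. The function $\phi(\cdot+\lambda)$ is annular with constant $\kappa$. By regularity,
\[
\phi(\lambda+2^j+i2^k)\asymp\phi_{\max(j,j_0),\max(k,j_0)}.
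\]
So the analogue of $\nu(l,k)$ for $\phi(\cdot+\lambda)$ is $\lesssim2^{k-j_0}\nu(j_0,j_0)$ if $k<j_0$, and $\lesssim\nu(\max(l,j_0),k)$ otherwise. Thus $V_{r,0}(\phi(\cdot+\lambda))\lesssim V_{r,\lambda}(\phi)$, and it suffices to treat $\eta=\infty$. As before, we may assume that $C$ is bounded and the semigroup exponentially stable. Fix a unit vector $x$ and let $y=CT(\cdot)x$.

\emph{An area integral.} Put $g(t)=t^2y(t)-2\int_0^tt'y(t')\,dt'$. Under the unitary substitution $y\mapsto e^{\xi/2}y(e^\xi)$, the map $y\mapsto t^{-2}g$ becomes the Fourier multiplier $1-2/(\frac32+i\omega)$, whose modulus is at least $1/3$. Also $\hat g(s)=2s^{-1}CR(s)AR(s)^2x$. By Plancherel's theorem,
\begin{equation}\label{eq:area}
\|y\|_{L^2}^2\lesssim\iint\|\hat g\|^2\sigma^3\,d\sigma\,d\tau\lesssim\iint\phi^2a\,d\sigma\,d\tau,
\qquad a(s)=\frac{\sigma^3}{|s|^2}\|AR(s)^2x\|^2 .
\end{equation}
For $j\le k$ let $E_{jk}$ be the part of the last integral over $\{2^j\le\sigma<2^{j+1},\ 2^k\le|s|<2^{k+1}\}$. On this set $\phi\asymp\phi_{jk}$.

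\emph{A local estimate.} Let $L=[l_1,l_2]$ and $\nu^*(L)=\max_{k\in L}\nu(l_1,k)$. We claim that for each $l\in L$
\begin{equation}\label{eq:local}
\sum_{l_1\le j\le l\le k\le l_2}E_{jk}\lesssim\nu^*(L)\|Z_Lx\|^2 .
\end{equation}
Let $u,v$ be as in \eqref{eq:ZL} and $z=Z_Lx$. Then
\[
-vAR(s)^2x=\big(I+(u-s)R(s)\big)\big(I+(v-s)R(s)\big)z .
\]
For $u\le|s|\le v$ the first factor has norm $\lesssim|s|/\sigma$, so
\begin{equation}\label{eq:a}
a(s)\lesssim\sigma v^{-2}\|z\|^2+\sigma\|R(s)z\|^2 .
\end{equation}
Put $h=2^l$, divide $\RR$ into intervals $I_n$ of length $h$ with centres $\tau_n$, and let $s_n=h+i\tau_n$. Recall that $\sigma\int_\RR\|R(s)z'\|^2d\tau\le\pi M^2\|z'\|^2$ for all $z'\in H$. Together with $R(s)=(I+(s_n-s)R(s))R(s_n)$, this gives
\[
\sup_{\sigma<2h}\sigma\int_{I_n}\|R(s)z\|^2d\tau\lesssim h^2\|R(s_n)z\|^2\lesssim h\int_{I_n}\|R(h+i\tau)z\|^2d\tau .
\]
The sum of these quantities over $n$ is $\lesssim\|z\|^2$. Each rectangle $(0,2h)\times I_n$ meets a bounded number of the annuli $2^k\le|s|<2^{k+1}$ with $k\ge l$. Hence \eqref{eq:a} yields
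\[
\sum_{k=l}^{l_2}\alpha_k\lesssim\|z\|^2,\qquad
\alpha_k=\sup_{\sigma<2h}\int_{2^k\le|s|<2^{k+1}}a(\sigma+i\tau)\,d\tau .
\]
Since $E_{jk}\lesssim2^j\phi_{jk}^2\alpha_k$ for $j\le l\le k$, we obtain \eqref{eq:local}.

\emph{Summation.} We argue as in the construction of the Young integral \cite{Yo}. Take $q$ from Lemma \ref{lem:james}, and $r>2$ with $\theta=2/r+2/q>1$. We may assume $V_{r,0}(\phi)=1$. Define
\[
\Omega(L)=\sup\sum_p\big(\nu^*(L_p)^{r/2}+\|Z_{L_p}x\|^q\big),
\]
the supremum being over disjoint subintervals $L_p$ of $L$. Then $\Omega$ is superadditive and $\Omega\lesssim1$. The right side of \eqref{eq:local} is at most $\Omega(L)^\theta$.

Let $S(L)$ be the sum of $E_{jk}$ over $j\le k$ in $L$. Choose the least $l\in L$ with $\Omega([l_1,l])\ge\Omega(L)/2$. On each of the possibly empty intervals $L'=[l_1,l-1]$ and $L''=[l+1,l_2]$ the value of $\Omega$ is at most $\Omega(L)/2$. By \eqref{eq:local},
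\[
S(L)\le S(L')+S(L'')+c\,\Omega(L)^\theta .
\]
Induction on the length of $L$ gives $S(L)\le c(1-2^{1-\theta})^{-1}\Omega(L)^\theta\lesssim1$. Let $L$ increase to $\ZZ$ and use \eqref{eq:area}.
\end{proof}

Next we return to the modified Weiss condition.

\begin{theorem}\label{thm:C}
Let $m:(0,\infty)\to(0,\infty)$ be bounded and non-increasing, and suppose that
\begin{equation}\label{eq:doubling}
m(\sigma)\le\kappa\,m(\sigma^2),\qquad\sigma\ge1,
\end{equation}
for some $\kappa$.
\begin{enumerate}
\item[(a)] If \eqref{eq:Z} holds, then \eqref{eq:B1} implies zero-class admissibility for every bounded semigroup and every $Y$. Otherwise \eqref{eq:B1} does not imply finite-time admissibility, either for the right shift with $Y=\ell^2$, or for exponentially stable semigroups with $Y=\CC$.
\item[(b)] If $m(\sigma)=O((\log\sigma)^{-\gamma})$ as $\sigma\to\infty$ for every $\gamma<1/2$, then \eqref{eq:B1} implies zero-class admissibility for every bounded analytic semigroup and every $Y$. Otherwise \eqref{eq:B1} does not imply finite-time admissibility for exponentially stable analytic semigroups with $Y=\CC$.
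\end{enumerate}
\end{theorem}

\begin{proof}
Iterating \eqref{eq:doubling} gives $m(\sigma)\le\kappa(\log\rho/\log\sigma)^{\log_2\kappa}m(\rho)$ for $2\le\sigma\le\rho$. As $m$ is bounded, it follows that
\begin{equation}\label{eq:mreg}
m(\sigma)\lesssim(\rho/\sigma)^{1/2}m(\rho),\qquad0<\sigma\le\rho .
\end{equation}
So $\phi_1(s)=m(\sigma)/\sqrt\sigma$ and $\phi_2(s)=m(|s|)/\sqrt{|s|}$ are comparable to regular annular functions.

We have $N_1(\phi_1)^2=\int_1^\infty m(\sigma)^2\,d\sigma/\sigma$ and $V_{r,1}(\phi_1)^2=\sum_{j\ge0}m(2^j)^2$. Theorems \ref{thm:A} and \ref{thm:B} now give (a), except for the scalar counterexample, which is Proposition \ref{prop:scalar}.

For a bounded analytic semigroup, $(|s|I-A)R(s)$ is uniformly bounded on $\CC_+$. Thus \eqref{eq:B1} makes a multiple of $\phi_2$ a majorant. For $\phi_2$ we have $\nu(l,k)\asymp m(2^k)^2$. Under the hypothesis of (b), $V_{r,1}(\phi_2)$ is therefore finite for all $r>2$, and Theorem \ref{thm:B} applies. The converse is Proposition \ref{prop:analytic}.
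\end{proof}

The last example shows how much can be gained by taking $\tau$ into account.

\begin{example}
Let $0<\theta<1$, $\gamma\ge0$, $\langle s\rangle=1+|s|$, and
\[
\phi_\gamma(s)=\frac{\langle s\rangle^{\theta/2}}{\sigma+\langle s\rangle^\theta}\,\big(\log\log(16+|s|)\big)^{-\gamma}.
\]
This function is annular. It is regular up to a constant, as one checks by considering $\langle s\rangle/\langle z\rangle\in[1/2,2]$ and the complementary case separately. For large $\sigma$ we have $\sup_\tau\sqrt\sigma\,\phi_\gamma\asymp(\log\log\sigma)^{-\gamma}$, so Zwart's condition fails for every $\gamma$.

Since $\sup_\tau\int_0^\infty\phi_0^2\,d\sigma<\infty$, already $\phi_0$ forces infinite-time admissibility for contraction semigroups. For instance, suppose that an exponentially stable contraction semigroup satisfies $\|R(i\tau)\|\lesssim\langle\tau\rangle^{-\theta}$. Then $\|R(s)\|\lesssim(\sigma+\langle s\rangle^\theta)^{-1}$, and the moment inequality gives $\|(-A)^{\theta/2}R(s)\|\lesssim\phi_0(s)$. So $(-A)^{\theta/2}$ is admissible. In comparison, \cite[Theorem 3.6]{JPP} treats normal semigroups and powers below $\theta/2$.

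For general bounded semigroups, note that
\[
\nu(l,k)\asymp(\log k)^{-2\gamma}\,2^{-\max(l-\theta k,0)},\qquad k\ge2 .
\]
Among disjoint intervals $[l,k]$ with $2^n\le k<2^{n+1}$, only boundedly many have $l\le(1+\theta)k/2$. The others have $\nu(l,k)$ exponentially small in $k$. Conversely, we may take $l\le\theta k$ with $k$ growing geometrically. So $V_{r,1}(\phi_\gamma)<\infty$ exactly when $\sum_nn^{-\gamma r}<\infty$. Thus $\phi_\gamma$ forces finite-time, or zero-class, admissibility for bounded semigroups with arbitrary output spaces if and only if $\gamma\ge1/2$.
\end{example}

\section{Counterexamples}\label{sec:4}

We use two kinds of direct sums of systems $(A_n,C_n)$ with a common semigroup bound and a common finite majorant. The orthogonal sum $(\bigoplus A_n,\bigoplus C_n)$ has the same bound and majorant, and its $K_\eta$ dominates that of every summand. If the outputs are scalar, we may instead put $C(x_n)=\sum_{n\ge1}2^{-n}C_nx_n$, as in \cite[Proposition 2.1]{JPP}. This again preserves the majorant, and $K_1=\infty$ if the $n$th summand has $K_1\ge4^n$.

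\begin{proof}[Proof of Theorem \ref{thm:A}(b)]
Fix a real $\chi\in C_c^\infty(1,2)$ with $\|\chi\|_2=1$. For $j,n\in\ZZ$ put
\[
s_{jn}=2^j(1+in),\qquad\chi_{jn}(t)=2^{j/2}\chi(2^jt)e^{in2^jt},\qquad g_{jn}=2^j\phi(s_{jn})\chi_{jn}.
\]
For the right shift on $L^2(0,\infty)$ define $(Cx)_{jn}=\int g_{jn}x$. Then
\[
(CR(s)x)_{jn}=\int x\,\mathcal R_sg_{jn},\qquad \mathcal R_sg(u)=\int_0^\infty e^{-st}g(u+t)\,dt .
\]

Call a family $(f_{jn})$ Bessel if $\|\sum y_{jn}f_{jn}\|_2\lesssim\|y\|_{\ell^2}$ with an absolute constant. The family $(\chi_{jn})$ is Bessel, by Parseval's identity in $n$ and the disjointness of supports in $j$. So is the family $(\tilde\chi_{jn})$ obtained by using $\chi'$ in place of $\chi$. Disjointness of supports also gives
\[
\Big|\sum y_{jn}2^j\mathcal R_s\chi_{jn}(u)\Big|\le2\int_u^\infty\Big|\sum y_{jn}\chi_{jn}(t)\Big|\frac{dt}t .
\]
By Hardy's inequality, $(2^j\mathcal R_s\chi_{jn})$ is Bessel, and likewise $(2^j\mathcal R_s\tilde\chi_{jn})$. Integration by parts gives
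\[
(s-in2^j)\mathcal R_s\chi_{jn}=\chi_{jn}+2^j\mathcal R_s\tilde\chi_{jn},
\]
so this family is Bessel too. By regularity, $2^j\phi(s_{jn})\le(2^{j+1}+|s-in2^j|)\phi(s)$. It follows that $C\in\LL(D(A),\ell^2)$ and $\|CR(s)\|\lesssim\phi(s)$.

Let $\lambda=1/\eta$, and let $I$ be an interval with centre $\omega$. By regularity, restricting the supremum in $N_\lambda(\phi)$ to $|I|\ge\lambda$ changes it by at most an absolute factor, so assume $|I|\ge\lambda$. Put $\ell=10|I|$, $\delta=\eps/\ell$ and $x(u)=\delta^{-1/2}e^{-i\omega u}1_{(0,\delta)}(u)$. Consider the indices with
\[
2\lambda\le2^j\le\ell,\qquad|n2^j-\omega|\le\ell .
\]
For these, $g_{jn}$ is supported in $(0,\eta)$, and $\|e^{-i\omega u}g_{jn}(\cdot+u)-g_{jn}\|_2\lesssim\ell u\|g_{jn}\|_2$. For a small absolute $\eps$, the coordinate $\int g_{jn}(t+u)x(u)\,du$ of the output thus has norm at least $\frac12\delta^{1/2}\|g_{jn}\|_2$ in $L^2(0,\eta)$. Each coordinate of $C$ is bounded on $L^2(0,\infty)$, so we may test with $x$ although $x\notin D(A)$. Summing over these indices, we obtain
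\[
K_\eta^2\gtrsim\frac1{|I|}\sum4^j\phi(s_{jn})^2 .
\]

Given $s$ with $\lambda<\sigma<\lambda+|I|$ and $\tau\in I$, choose $j,n$ with $2\sigma\le2^j<4\sigma$ and $|\tau-n2^j|\le2^j$. This index occurs in the sum, and $\phi(s)\lesssim\phi(s_{jn})$. The set of $s$ assigned to it has area $\lesssim4^j$. Hence $K_\eta\gtrsim N_\lambda(\phi)$. Finally, divide $C$ by an absolute constant.
\end{proof}

We next join finite pieces of this system along a conditional basis.

\begin{proof}[Proof of Theorem \ref{thm:B}(b)]
Fix $l_1\le k_1<\dots<l_n\le k_n$. We may assume $\phi\not\equiv0$, so that $\phi>0$ by regularity. Let $T_p$ be the nilpotent right shift on $H_p=L^2(0,2^{1-l_p})$, with generator $A_p$ and resolvent $R_p$. Let $C_p$ consist of the functionals $x\mapsto\int g_{jn'}x$ above with
\[
l_p\le j\le k_p,\qquad2^{k_p}\le n'2^j<2^{k_p+1}.
\]
These $g_{jn'}$ are supported in $(2^{-k_p},2^{1-l_p})$. So the preceding proof gives $\|C_pR_p(s)\|\lesssim\phi(s)$.

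Fix $0\le\psi\in C_c^\infty(0,1)$ with $\|\psi'\|_2=1$. Put $\delta=\eps2^{-k_p}$ and $x_p(u)=\delta^{-1/2}\psi'(u/\delta)$, where $0<\eps<1$. For each of our functions $g=g_{jn'}$,
\[
\int g(t+u)x_p(u)\,du=-\delta^{3/2}\int g'(t+\delta v)\psi(v)\,dv .
\]
Here $\|g'\|_2\ge2^{k_p}\|g\|_2$ and $\|g''\|_2\lesssim4^{k_p}\|g\|_2$. For a small absolute $\eps$, this function of $t$ therefore has norm $\gtrsim2^{-k_p/2}\|g\|_2$. There are $2^{k_p-j}$ values of $n'$ for each $j$, and $\phi$ is annular. Hence
\begin{equation}\label{eq:block}
\int_0^{2^{1-l_p}}\|C_pT_p(t)x_p\|^2dt\gtrsim\nu(l_p,k_p).
\end{equation}

We have $x_p=A_pz_p$, where $z_p(u)=-\delta^{1/2}\psi(u/\delta)$, and $C_px_p=C_pz_p=0$. Thus
\[
C_pR_p(s)x_p=sC_pR_p(s)z_p=s^{-1}C_pR_p(s)A_px_p,
\]
and consequently
\begin{equation}\label{eq:tails}
\|C_pR_p(s)x_p\|\lesssim\phi(s)\min\big(2^{-k_p}|s|,\,2^{k_p}/|s|\big).
\end{equation}

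Let $1/q+1/r=1/2$. Choose $a_p>0$ with
\[
\sum a_p^q=1,\qquad\sum a_p^2\,\nu(l_p,k_p)=\Big(\sum\nu(l_p,k_p)^{r/2}\Big)^{2/r},
\]
and take $(b_p)$ from Lemma \ref{lem:basis}. Let $\Pi_p$ be the orthogonal projection of $H_p$ onto $x_p^\perp$. Give $H=H_1\times\dots\times H_n$ the Hilbert norm
\[
\|f\|^2=\Big\|\sum_p\langle f_p,x_p\rangle b_p\Big\|^2+\sum_p\|\Pi_pf_p\|^2 .
\]
Each $H_p$ embeds isometrically, and $\|f_p\|\lesssim\|f\|$. Let $T(t)f=(T_p(t)f_p)_p$ and $Cf=(C_pf_p)_p$, with mutually orthogonal output spaces.

To bound $T(t)$, note first that $T_p(t)=0$ if $2^{l_p}t\ge2$. The indices with $2^{k_p}t\le1$ form an initial segment. For them $T_p(t)$ differs from $(I-\Pi_p)+\Pi_pT_p(t)\Pi_p$ by $O(2^{k_p}t)$, since $\|A_px_p\|+\|A_p^*x_p\|\lesssim2^{k_p}$. These errors have bounded sum. The main terms together act as a partial sum projection for $(b_p)$, and as a contraction on the remaining part of the norm. At most two other indices are left. So $\|T(t)\|\le M(r)$.

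Splitting $f_p=\langle f_p,x_p\rangle x_p+\Pi_pf_p$ and using \eqref{eq:tails}, we get $\|CR(s)\|\lesssim\phi(s)$. Suppose that $2^{l_1}\ge1/\eta$. Applying \eqref{eq:block} to the unit vector $(a_px_p)_p$ gives
\[
(1+M(r))K_\eta\ge K_{2\eta}\gtrsim\Big(\sum\nu(l_p,k_p)^{r/2}\Big)^{1/r}.
\]
Divide $C$ by a constant, and take the orthogonal sum over the countably many families of intervals.
\end{proof}

For analytic semigroups the diagonal construction of \cite{JZ} and \cite[Section 4]{JPP} is enough.

\begin{proposition}\label{prop:analytic}
Let $m$ be as in Theorem \ref{thm:C}, and suppose that $n^\gamma m(2^n)$ is unbounded for some $\gamma\in(0,1/2)$. Then there is a system with an exponentially stable analytic semigroup and $Y=\CC$ that satisfies \eqref{eq:B1} and has $K_1=\infty$.
\end{proposition}

\begin{proof}
Apply Lemma \ref{lem:basis} with $1/q=1/2-\gamma$ and $a_1=\dots=a_n=1$. Put $Ab_j=-2^jb_j$ and $Cb_j=2^{j/2}m(2^n)$. Summation by parts gives $\|T(z)\|\lesssim e^{-\re z}$ for $|\arg z|\le\pi/4$, uniformly in $n$. By \eqref{eq:mreg},
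\[
\|CR(s)\|\lesssim m(2^n)\sum_{j=1}^n\frac{2^{j/2}}{\sigma+2^j}\lesssim m(2^n)\min\Big(\frac1{\sqrt\sigma},\frac{2^{n/2}}\sigma\Big)\lesssim\frac{m(\sigma)}{\sqrt\sigma}.
\]
The vector $x=\sum b_j$ has norm $n^{1/q}$, and $CT(t)x\gtrsim m(2^n)t^{-1/2}$ for $2^{-n}\le t\le1$. So $K_1\gtrsim n^\gamma m(2^n)$. Normalize $C$ and form a scalar direct sum.
\end{proof}

It remains to prove that \eqref{eq:Z} is necessary for scalar outputs. Contraction semigroups cannot serve here, by \cite{JP}, and near the borderline analytic semigroups cannot either, by Theorem \ref{thm:C}(b). We renorm the right shift. The idea of observing at lacunary times, with an auxiliary backward shift in the norm, comes from Foguel's power bounded operator \cite{Fo}. To obtain the factor $m(\sigma)$, we confine the later observations to ever thinner sets of frequencies. A Riesz product concentrates the state on these sets, and a conditional basis keeps the shift bounded.

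\begin{proposition}\label{prop:scalar}
Let $m$ be as in Theorem \ref{thm:C}, and suppose that \eqref{eq:Z} fails. Then there is a system with an exponentially stable semigroup and $Y=\CC$ that satisfies \eqref{eq:B1} and has $K_1=\infty$.
\end{proposition}

We construct scalar systems with uniformly bounded semigroups that satisfy \eqref{eq:B1} up to a fixed constant and have arbitrarily large $K_1$. Constants below may depend on $m$, but not on the size of the construction.

We work with functions of $\xi\in\RR$, and write $e_t(\xi)=e^{it\xi}$. The \emph{spectrum} of $f=\int\check f(t)e_t\,dt$ is the support of $\check f$, and $\psi(D)$ denotes multiplication of $\check f$ by $\psi$. Let $H$ consist of the functions in $L^2(\RR)$ with spectrum in $[0,\infty)$, and let $T(t)f=e_tf$. The \emph{mean} of a trigonometric polynomial is its constant term. Convolution with a Fej\'er kernel proves the following fact.
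\begin{itemize}
\item[(F)] If a non-negative trigonometric polynomial has no frequencies in $0<|t|<b/2$, then its average over any interval of length at least $1/b$ is at most an absolute multiple of its mean.
\end{itemize}

\emph{The times and weights.} Put
\[
B_p=\{100^{-k}:2^p\le k<2^{p+1}\},\qquad\mu_p=m\big(100^{2^{p+1}}\big),\qquad\eps_p=\exp(-2^{p/2}/128).
\]
By \eqref{eq:doubling}, $\mu_{p-1}\le\kappa\mu_p$, and so $\eps_p\lesssim\mu_p^2$. Since \eqref{eq:Z} fails, Cauchy condensation gives $\sum2^p\mu_p^2=\infty$. Fix $p_0\ge1$ with $\sum_{p\ge p_0}\eps_p\le1/2$, and let $p_1$ be large. List the union of the $B_p$, $p_0\le p\le p_1$, as $t_1<\dots<t_n$. Thus $t_{j+1}=100t_j$, and larger $p$ correspond to earlier times. For $t_j\in B_p$ put $m_j=\mu_p$ and $a_j=2^{-p/4}/4$. Then
\[
m_j\le m(1/t_j),\qquad\sum_ja_j^8\le1,\qquad\sum_jm_j^2\to\infty\quad\text{as }p_1\to\infty .
\]

Define the Riesz products
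\[
w=\prod_{l=1}^n(1+2a_l\cos t_l\xi),\qquad w_j=\prod_{l<j}(1+2a_l\cos t_l\xi),\qquad W_j=\prod_{l>j}(1+2a_l\cos t_l\xi).
\]
Each has mean $1$, and $w\asymp w_jW_j$. The $l$th factor lies in $[1/2,3/2]$, and its logarithm is $t_l$-Lipschitz. Hence $w_j(\xi)\lesssim(1+t_j|\xi-\xi'|)w_j(\xi')$. With $\rho_j(\xi)=t_j(1+t_j|\xi|)^{-4}$, this and (F) give
\begin{equation}\label{eq:conv}
\rho_j*W_j\lesssim1,\qquad\rho_j*(w+w_j)\lesssim w_j .
\end{equation}

\emph{The observation.} Let $\mathcal S_p$ be the set of sign vectors $(\epsilon_l)_{t_l\in B_p}$ with $\sum\epsilon_l\ge2^{3p/4}/8$, and put
\[
\Phi_p(\xi)=\sum_{\epsilon\in\mathcal S_p}\ \prod_{t_l\in B_p}\frac{1+\epsilon_l\cos t_l\xi}2,\qquad
F_j=\prod_{p<p'\le p_1}\Phi_{p'}\quad(t_j\in B_p).
\]
These functions take values in $[0,1]$. By lacunarity, the mean of $\Phi_p$ is the probability of $\mathcal S_p$ for independent symmetric signs. The mean of $\Phi_p\prod_{t_l\in B_p}(1+2a_l\cos t_l\xi)$ is its probability for independent signs with expectations $a_l$. By Hoeffding's inequality the first probability is at most $\eps_p$, and the second is at least $1-\eps_p$. Means factorize over the blocks, so
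\begin{equation}\label{eq:means}
\operatorname{mean}\Phi_p\lesssim\mu_p^2,\qquad\operatorname{mean}(F_jw_j)\ge1/2 .
\end{equation}

Write each factor $1+2a_l\cos t_l\xi$ as $|\alpha_l+\alpha_l'e_{t_l}|^2$, and let $P_j=\prod_{l<j}(\alpha_l+\alpha_l'e_{t_l})$. Thus $|P_j|^2=w_j$. Fix a non-zero Schwartz function $\vartheta$ with $|\vartheta|\le1$ and spectrum in $[0,1/100]$. Define
\[
h_j=m_j\vartheta(t_1\xi)F_jP_j,\qquad\beta=|\vartheta(t_1\xi)|^2\max_jm_j^2F_j^2,\qquad
Cf=\sum_j\int_\RR e_{-t_j}h_jf\,d\xi .
\]
The spectrum of $h_j$ lies in $|t|\le t_j/30$. Moreover $\beta>0$ almost everywhere, and
\begin{equation}\label{eq:h}
|h_j|^2\le m_j^2w_j,\qquad|h_j|^2\le\beta w_j .
\end{equation}

\emph{The norm.} Apply Lemma \ref{lem:basis} to $(a_j)$ with $q=8$, and let $(b_j^*)$ be the biorthogonal basis. Its elements and its partial sum projections are uniformly bounded. Fix a smooth $\chi$ that is supported in $[-1/2,1/2]$ and equals $1$ on $[-1/4,1/4]$. Put
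\[
\Delta_jf=\chi(D/t_j)(e_{-t_j}f),\qquad Gf=\sum_jh_j\Delta_jf,\qquad H_\beta=H\cap L^2(1/\beta),
\]
and
\begin{equation}\label{eq:norm}
\|f\|_*^2=\int|f|^2w\,d\xi+\int\Big\|\sum_j(\Delta_jf)(\xi)\,b_j^*\Big\|^2w\,d\xi+\inf_{g\in H_\beta}\int|Gf-g|^2\frac{d\xi}\beta .
\end{equation}
This is a Hilbert norm on $H$. By \eqref{eq:h} it is equivalent to the usual one, with constants depending on $n$. So $\Tt$ is a $C_0$-semigroup on $(H,\|\cdot\|_*)$, and $C$ is bounded. The uniform estimates rest on the following lemma.

\begin{lemma}\label{lem:cut}
If $\psi$ is smooth and supported in $[-10,10]$, then for all $j$ and all $f\in H$
\[
\int|\psi(D/t_j)f|^2(w+w_j)\,d\xi\lesssim\|\psi\|_{C^4}^2\|f\|_*^2 .
\]
\end{lemma}

\begin{proof}
Let $f_j=f-\sum_{l>j}a_l\Delta_lf$. Pairing $\sum_l(\Delta_lf)b_l^*$ with $\sum_{l>j}a_lb_l$, which has norm at most $1$, shows that $\int|f_j|^2w\lesssim\|f\|_*^2$. We claim that
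\begin{equation}\label{eq:identity}
\psi(D/t_j)f=\psi(D/t_j)(f_jW_j).
\end{equation}
Let $W_{jl}$ be the product of the factors with indices strictly between $j$ and $l$. Its spectrum lies in $|t|\le t_l/99$, and
\[
W_j=1+\sum_{l>j}a_l(e_{t_l}+e_{-t_l})W_{jl}.
\]
For $l>j$, each of the functions
\[
e_{t_l}fW_{jl},\qquad(e_{-t_l}f-\Delta_lf)W_{jl},\qquad(W_j-W_{jl})\Delta_lf
\]
has spectrum in $|t|\ge t_l/5>10t_j$, and is therefore annihilated by $\psi(D/t_j)$. Hence
\[
\psi(D/t_j)(fW_j)=\psi(D/t_j)f+\sum_{l>j}a_l\,\psi(D/t_j)(W_j\Delta_lf),
\]
which is \eqref{eq:identity}.

The convolution kernel of $\psi(D/t_j)$ is bounded by a multiple of $\|\psi\|_{C^4}\rho_j$. By \eqref{eq:identity}, \eqref{eq:conv} and the Cauchy--Schwarz inequality,
\[
|\psi(D/t_j)f|^2\lesssim\|\psi\|_{C^4}^2\,\rho_j*(|f_j|^2W_j).
\]
Integrate against $w+w_j$, and use \eqref{eq:conv} and $w_jW_j\asymp w$.
\end{proof}

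\begin{proof}[Proof of Proposition \ref{prop:scalar}]
\emph{The semigroup is uniformly bounded.} Fix $t>0$. If $t_j<t/2$, inspection of the spectra shows that $\Delta_j(e_tf)=0$ and $e_th_j\Delta_jf\in H_\beta$. If $t_j\ge t/2$, then
\[
d_j:=\Delta_j(e_tf)-e_t\Delta_jf=e_{t-t_j}\psi_j(D/t_j)f,\qquad\psi_j(v)=\chi(v-1+t/t_j)-\chi(v-1).
\]
Since $\|\psi_j\|_{C^4}\lesssim t/t_j$, Lemma \ref{lem:cut} gives $\sum_{t_j\ge t/2}\|d_j\|_{L^2(w+w_j)}\lesssim\|f\|_*$.

The first term of \eqref{eq:norm} is invariant under $T(t)$. For the second, use
\[
\sum_j\Delta_j(e_tf)\,b_j^*=e_t\sum_{t_j\ge t/2}(\Delta_jf)\,b_j^*+\sum_{t_j\ge t/2}d_jb_j^*
\]
and the bound for the partial sum projections. For the third, note that $e_tH_\beta\subset H_\beta$ and
\[
G(e_tf)-e_tGf-\sum_{t_j\ge t/2}h_jd_j\in H_\beta,
\]
while $\|h_jd_j\|_{L^2(1/\beta)}\le\|d_j\|_{L^2(w_j)}$ by \eqref{eq:h}. Thus $\|T(t)f\|_*\lesssim\|f\|_*$.

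\emph{Averages of $\beta$.} We claim that the average of $\beta$ over any interval of length $\sigma$ is $\lesssim m(\sigma)^2$. Let $\beta_0=\max_jm_j^2F_j^2\ge\beta$. Suppose first that $\sigma\le1/t_1$, and let the largest $t_j\le1/\sigma$ belong to $B_p$. Then $\mu_p\le m(\sigma)$. The blocks with index at least $p-1$ contribute at most $\mu_{p-1}^2$ to $\beta_0$. Any others contribute at most $\|m\|_\infty^2\Phi_{p-1}$. All times in $B_{p-1}$ exceed $1/\sigma$, so (F) and \eqref{eq:means} prove the claim, even for $\beta_0$. If $\sigma>1/t_1$, the case just treated, the decay of $\vartheta$ and \eqref{eq:mreg} give
\[
\int_\RR\beta\,d\xi\lesssim m(1/t_1)^2/t_1\lesssim\sigma m(\sigma)^2 .
\]
This proves the claim. For $k_s(\xi)=(s-i\xi)^{-1}$ it follows that $\int|k_s|^2\beta\,d\xi\lesssim m(\sigma)^2/\sigma$.

\emph{The resolvent estimate.} We have $R(s)f=k_sf$, so
\[
CR(s)f=\int k_sGf\,d\xi+\sum_j\int k_sh_j(e_{-t_j}f-\Delta_jf)\,d\xi .
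\]
Since $\int k_sg\,d\xi=0$ for $g\in H$, the first integral is at most $\|f\|_*(\int|k_s|^2\beta)^{1/2}$ in modulus. This is $\lesssim m(\sigma)\sigma^{-1/2}\|f\|_*$.

In the $j$th term of the sum, the part of $e_{-t_j}f-\Delta_jf$ with spectrum in $[t_j/4,\infty)$ contributes nothing. The remaining part $r_j$ has spectrum in $[-t_j,-t_j/4]$, and equals $e_{-t_j}\psi(D/t_j)f$ for a fixed $\psi$ as in Lemma \ref{lem:cut}. By that lemma and \eqref{eq:h}, $\|h_jr_j\|_2\lesssim m_j\|f\|_*$. The spectrum of $h_jr_j$ lies in $[-2t_j,-t_j/5]$, and $k_s=\int_0^\infty e^{-st}e_t\,dt$. By Plancherel's theorem and \eqref{eq:mreg}, the sum is therefore at most a multiple of
\[
\|f\|_*\sum_jm_jt_j^{1/2}e^{-\sigma t_j/5}\lesssim m(\sigma)\|f\|_*\sum_j(1+\sigma t_j)^{1/2}t_j^{1/2}e^{-\sigma t_j/5}\lesssim\frac{m(\sigma)}{\sqrt\sigma}\|f\|_* .
\]

\emph{The output is large.} Let $x=t_1^{1/2}\vartheta(t_1\xi)\in D(A)$. All $\Delta_jx$ vanish. The spectra of $|\vartheta(t_1\xi)|^2$ and $|\vartheta(t_1\xi)|^4$ lie in $|t|\le t_1/50$, whereas the non-zero frequencies of $w$, $w_j$ and $F_jw_j$ have modulus at least $t_1/2$. Hence $\|x\|_*=\|\vartheta\|_2$. For the same reason, the measure $t_1|\vartheta(t_1\xi)|^4w_j\,d\xi$ has mass $\|\vartheta\|_4^4$, and by \eqref{eq:means} the average of $F_j$ with respect to it is at least $1/2$. Thus
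\[
\|h_jx\|_2^2\ge\tfrac14m_j^2\|\vartheta\|_4^4 .
\]
The functions $e_{-t_j}h_jx$ have disjoint spectra contained in $[-1,0]$. Therefore
\[
\int_0^1|CT(t)x|^2dt=2\pi\sum_j\|h_jx\|_2^2\gtrsim\sum_jm_j^2 ,
\]
and the right side tends to infinity with $p_1$.

Divide $C$ by a fixed constant and form a scalar direct sum. We obtain a system with a bounded semigroup that satisfies \eqref{eq:B1} and has $K_1=\infty$. Replacing $A$ by $A-I$ preserves both properties and makes the semigroup exponentially stable.
\end{proof}

\begin{thebibliography}{99}

\bibitem{Ba} K.~I. Babenko, On conjugate functions, \emph{Dokl. Akad. Nauk SSSR} 62 (1948), 157--160.

\bibitem{Fo} S.~R. Foguel, A counterexample to a problem of Sz.-Nagy, \emph{Proc. Amer. Math. Soc.} 15 (1964), 788--790.

\bibitem{Ga} J.~B. Garnett, \emph{Bounded Analytic Functions}, revised first edition, Springer, 2007.

\bibitem{GG} V.~I. Gurarii and N.~I. Gurarii, Bases in uniformly convex and uniformly smooth Banach spaces, \emph{Izv. Akad. Nauk SSSR Ser. Mat.} 35 (1971), 210--215.

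\bibitem{JP} B. Jacob and J.~R. Partington, The Weiss conjecture on admissibility of observation operators for contraction semigroups, \emph{Integral Equations Operator Theory} 40 (2001), 231--243.

\bibitem{JPP02} B. Jacob, J.~R. Partington and S. Pott, Admissible and weakly admissible observation operators for the right shift semigroup, \emph{Proc. Edinb. Math. Soc.} 45 (2002), 353--362.

\bibitem{JPP} B. Jacob, J.~R. Partington and S. Pott, Zero-class admissibility of observation operators, \emph{Systems Control Lett.} 58 (2009), 406--412; arXiv:0810.0972, whose numbering is used here.

\bibitem{JZ} B. Jacob and H. Zwart, Counterexamples concerning observation operators for $C_0$-semigroups, \emph{SIAM J. Control Optim.} 43 (2004), 137--153.

\bibitem{Ja} R.~C. James, Super-reflexive spaces with bases, \emph{Pacific J. Math.} 41 (1972), 409--419.

\bibitem{LM} C. Le Merdy, The Weiss conjecture for bounded analytic semigroups, \emph{J. London Math. Soc.} 67 (2003), 715--738.

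\bibitem{Wa} M. Wakaiki, Decay of operator semigroups, infinite-time admissibility, and related resolvent estimates, arXiv:2212.00315.

\bibitem{We} G. Weiss, Two conjectures on the admissibility of control operators, in \emph{Estimation and Control of Distributed Parameter Systems}, Birkh\"auser, 1991, 367--378.

\bibitem{XLY} G.~Q. Xu, C. Liu and S.~P. Yung, Necessary conditions for the exact observability of systems on Hilbert spaces, \emph{Systems Control Lett.} 57 (2008), 222--227.

\bibitem{Yo} L.~C. Young, An inequality of the H\"older type, connected with Stieltjes integration, \emph{Acta Math.} 67 (1936), 251--282.

\bibitem{Zw} H. Zwart, Sufficient conditions for admissibility, \emph{Systems Control Lett.} 54 (2005), 973--979.

\end{thebibliography}

\end{document}
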